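# A CRITICAL RESOLVENT EXPONENT FOR THE $R_\#$-PROPERTY OF STEIN AND LYAPUNOV OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear map on symmetric matrices is an $R_\#$-operator if its homogeneous semidefinite linear complementarity problem has no nonzero solution in its range. We determine which conditions $\|(I-\lambda A)^{-1}\|\le K(1-|\lambda|)^{-\alpha}$, $|\lambda|<1$, force this property on the Stein operator $S_A(X)=X-AXA^T$. For a single matrix the answer is $\alpha<2$. Uniformly in the order, with preimages measured in the Frobenius norm, it is $\alpha\le5/4$. More precisely, fix $\alpha>1$ and a sufficiently large $K$. The largest spectral norm of a feasible $X=S_A(Y)$ with $\|Y\|_F\le1$ and complementarity gap at most $\varepsilon^2$ has exact order $\varepsilon^{1-4\alpha/5}$, $(\log(1/\varepsilon))^{-1/2}$ or $1$, according as $\alpha$ is below, equal to or above $5/4$. For bounded Hilbert space operators $A$ and the Schatten class of index $1<p<\infty$, the critical exponent is $1+1/(2p)$. This holds for the Stein operator and, with a half-plane in place of the disc, for the Lyapunov operator.

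**Keywords:** $R_\#$-operator; semidefinite linear complementarity problem; Stein operator; Lyapunov operator; Kreiss condition; error bound.

**MSC:** 90C33; 15A24; 47B47

## 1. INTRODUCTION

Let $S^n$ be the space of real symmetric $n\times n$ matrices with the trace inner product, and let $\mathcal L:S^n\to S^n$ be linear. Write $X\ge0$ if $X$ is positive semidefinite. We call $X$ *feasible* for $SDLCP(\mathcal L,0)$ if $X\ge0$ and $\mathcal L(X)\ge0$. A feasible $X$ is a *solution* if its *gap* $\langle X,\mathcal L(X)\rangle$ vanishes, or equivalently if $X\mathcal L(X)=0$. Following Sivakumar [14], $\mathcal L$ is an $R_\#$-*operator* if zero is the only solution in the range of $\mathcal L$.

We study the Stein and Lyapunov operators
$$S_A(X)=X-AXA^T,\qquad L_A(X)=AX+XA^T,$$
whose complementarity theory goes back to [6] and [7]. Theorems 4.14 and 4.15 of [14] give the $R_\#$-property for $A=B\oplus0$, where $B$ is positive definite (for $L_A$) or has spectral radius less than one (for $S_A$). Theorem 4.17 there shows that a nontrivial Jordan block at $0$ (for $L_A$) or at $1$ (for $S_A$) destroys it. The property is studied further in [9], and related classes of matrices $A$ are treated in [5].

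In this article, we ask how far such sufficient conditions can be weakened if the conclusion is to hold independently of the order. We use the scale
$$\|(I-\lambda A)^{-1}\|\le K(1-|\lambda|)^{-\alpha}\qquad(|\lambda|<1).\tag{1}$$
The case $\alpha=1$ is the Kreiss condition, and nontrivial Jordan blocks on the unit circle first occur at $\alpha=2$. The threshold lies strictly between these values, at $5/4$.

The usual approach to such questions is ergodic. If $X=S_A(Y)$ and $S_A(X)=0$, then
$$NX=Y-A^NY(A^T)^N\qquad(N\ge1),\tag{2}$$
so $\|A^N\|=o(\sqrt N)$ forces $X=0$. For the theory of ranges and kernels of such maps, see Anderson [1] and the recent mean ergodic estimates of Bračič, Kuzma and Stanković [4]. Bounds on $\|A^N\|$ do not reach our result. Already for $\alpha=1$, the powers of a Hilbert space operator can grow like $N^{1-\eta}$ for any $\eta>0$ [16], [3] (see [2] for a recent upper bound). We estimate many singular values of $Y$ at once instead. We know of no earlier sharp resolvent condition for the $R_\#$-property.

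The basic inequality is Theorem 3.7. It yields the error bounds of Theorem 3.8, which resemble the Kallman–Rota inequality [10]. The matrices of Example 3.9 attain these bounds, and the resulting trichotomy is Theorem 3.11. In Theorem 4.14, we obtain a necessary and sufficient condition on the resolvent growth for both operators on Schatten classes.

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space, the main case being $\mathbb R^n$. We pass to its complexification when needed. Operators are bounded, $\|\cdot\|$ is the operator norm, and $\rho(A)$ is the spectral radius. We define $S_A$ and $L_A$ with the adjoint $A^*$ in place of $A^T$. For self-adjoint $X$, put $X[u]=\langle Xu,u\rangle$. Thus
$$S_A(X)[u]=X[u]-X[Tu],\qquad T=A^*.$$
For compact $X$, let $s_1(X)\ge s_2(X)\ge\cdots$ be its singular values, padded with zeros. Put $\|X\|_{(k)}=\sum_{j\le k}s_j(X)$ and $\|X\|_F^2=\sum_js_j(X)^2$. The letter $c$ denotes positive constants that may change from line to line.

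We use four classical facts. For the first two see [13], for the third [8], and for the fourth [15].

- *Ky Fan's principle.* If $D\ge0$ is compact and $u_1,\dots,u_k$ are orthonormal, then $\sum_iD[u_i]\le\|D\|_{(k)}$.
- *Weak majorization.* If nonnegative nonincreasing sequences satisfy $\sum_{j\le k}x_j\le\sum_{j\le k}y_j$ for all $k$, then $\sum x_j^2\le\sum y_j^2$.
- *Hardy's inequality.* For $1<p<\infty$ and $x_j\ge0$, we have $\sum_N(N^{-1}\sum_{j\le N}x_j)^p\le(\frac p{p-1})^p\sum_jx_j^p$.
- *Herglotz's theorem.* Let $C_j$, $j\in\mathbb Z$, be operators on a finite-dimensional complex Hilbert space with $\sum_{m,n}\langle C_{n-m}g_n,g_m\rangle\ge0$ for all finitely supported $(g_n)$. Then $C_j=\int\zeta^j\,d\mu(\zeta)$ for a positive operator-valued measure $\mu$ on the unit circle.

The first two lemmas are elementary and are included for comparison and later use.

**Lemma 2.1.** *Let $\mathcal L$ be $S_A$ or $L_A$. If $X\ge0$, $Z=\mathcal L(X)\ge0$ and $XZ=0$, then $Z=0$.*

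*Proof.* We have $XZ=ZX=0$. Hence $Z^3=Z\mathcal L(X)Z$ equals $-ZAXA^*Z\le0$ in the first case and $0$ in the second. Since $Z\ge0$, we get $Z=0$. □

Solutions are therefore orthogonal to the range of the adjoint of $\mathcal L$. So the companion $R_\dagger$-property of [14] holds for every $S_A$ and $L_A$, contrary to what Theorem 4.19 of [14] implies for these two maps. Only the $R_\#$-property needs study.

**Lemma 2.2.** *Let $A\in\mathbb R^{n\times n}$ and $\rho(A)\le1$. Then $S_A$ is an $R_\#$-operator if and only if all eigenvalues of modulus one are semisimple. In particular, (1) implies this property when $\alpha<2$, but not when $\alpha=2$.*

*Proof.* If these eigenvalues are semisimple, the powers of $A$ are bounded, and we apply Lemma 2.1 and (2).

Otherwise, there are $|\zeta|=1$ and vectors $x,y$ with $y\ne0$, $Ay=\zeta y$ and $Ax=\zeta(x-y)$. As in [14, Theorem 4.17], $S_A(xy^*+yx^*)=2yy^*$ and $S_A(yy^*)=0$. Taking real parts gives a nonzero solution in the range.

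Finally, a Jordan block of size $j$ on the circle produces resolvent growth of exact order $(1-|\lambda|)^{-j}$. □

**Definition 2.3.** *A growth function is a nondecreasing $\Phi:[1,\infty)\to[1,\infty)$ such that $\Phi(st)\le s^q\Phi(t)$ for some $q$ and all $s,t\ge1$. It is superlinear if $\Phi(t)/t^\gamma$ is nondecreasing for some $\gamma>1$. We consider the following conditions on $A$, which include the existence of the inverses:*
$$\|(I-\lambda A)^{-1}\|\le K\,\Phi\Big(\frac1{1-|\lambda|}\Big)\quad\text{for }|\lambda|<1;\tag{S}$$
$$\|A\|\le K,\qquad\|(zI+A)^{-1}\|\le K\,\Phi\Big(1+\frac1{\operatorname{Re}z}\Big)\quad\text{for }\operatorname{Re}z>0.\tag{L}$$

For sequences on $\mathbb Z$ and weights $w_n\ge0$, put $\|f\|_w^2=\sum_nw_n|f_n|^2$. Let $g_\lambda(n)=\lambda^n$ for $n\ge0$ and $g_\lambda(n)=0$ for $n<0$. The next lemma is a standard convolution estimate for weighted shifts (compare [12]).

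**Lemma 2.4.** *Let $\Phi$ be a superlinear growth function and $w_n=\Phi(1+|n|)^2/(1+|n|)$. There is $c$, depending only on $\Phi$, such that*
$$\sum_n|f_n|\le c\|f\|_w,\qquad\|g*f\|_w\le c\|g\|_w\|f\|_w,\qquad\|g*f\|_{1/w}\le c\|g\|_w\|f\|_{1/w},$$
*and $\|g_\lambda\|_w\le c\,\Phi(1/\delta)$ for $\delta=1-|\lambda|>0$.*

*Proof.* Since $w_n\ge(1+|n|)^{2\gamma-1}$, the series $\sum1/w_n$ converges, and Cauchy–Schwarz gives the first estimate.

The function $\Phi(t)^2/t$ is nondecreasing and grows by a bounded factor when $t$ doubles. Hence $\sqrt{w_n}\le c(\sqrt{w_k}+\sqrt{w_{n-k}})$. The second estimate now follows from the first and Young's inequality. The third follows from the second by duality, as $w$ is even.

For $n\ge0$ we have $1+n\le(1+\delta n)/\delta$, so $w_n\le\delta\,\Phi(1/\delta)^2(1+\delta n)^{2q}$. Multiplying by $|\lambda|^{2n}\le e^{-2\delta n}$ and summing gives the last estimate. □

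The Cayley transform connects the two operators.

**Lemma 2.5.** *Suppose that $G=(I+A)^{-1}$ exists, and let $C=(I-A)G$. Then*
$$S_C(X)=2G\,L_A(X)\,G^*,\qquad L_A(Y)=S_C\big(\tfrac12(I+A)Y(I+A)^*\big).$$
*For any growth function, $A$ satisfies (L) for some constant if and only if $C$ satisfies (S) for some constant. In the forward direction, the new constant depends only on $\Phi$ and $K$.*

*Proof.* The identities follow by expansion. The map $z=(1-\lambda)/(1+\lambda)$ takes the disc onto the right half-plane, and
$$I-\lambda C=\frac2{1+z}\,G(zI+A),\qquad\operatorname{Re}z=\tfrac14|1+z|^2(1-|\lambda|^2).$$
If $|z|\ge2\|A\|+1$, then $\|(zI+A)^{-1}\|\le2/|z|$, and both resolvents are bounded. For the other $z$, the quantities $1+1/\operatorname{Re}z$ and $1/(1-|\lambda|)$ are comparable. So are the norms of the two resolvents. The constants depend only on upper bounds for $\|A\|$ and $\|G\|$, and (L) gives $\|G\|\le K\Phi(2)$. □

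## 3. THE $R_\#$-PROPERTY UNIFORMLY IN THE ORDER

To compare matrices of different orders, we quantify membership in the range by the size of a preimage.

**Definition 3.6.** *Let $\mathcal K(\alpha,K)$ be the set of real square matrices, of all orders, that satisfy (1). Let $\omega_{\alpha,K}(\varepsilon)$ be the supremum of $\|X\|$ over all $A\in\mathcal K(\alpha,K)$ and symmetric $Y$ with*
$$\|Y\|_F\le1,\qquad X=S_A(Y)\ge0,\qquad S_A(X)\ge0,\qquad\langle X,S_A(X)\rangle\le\varepsilon^2.$$
*The class has the uniform $R_\#$-property if $\omega_{\alpha,K}(\varepsilon)\to0$ as $\varepsilon\to0$.*

Equivalently, $X$ lies in the range of $S_A$ and $\|S_A^\dagger(X)\|_F\le1$, where $S_A^\dagger$ is the Moore–Penrose inverse. For a class consisting of one matrix, compactness shows that the analogous uniform property is the $R_\#$-property itself. Note also that a feasible $X$ satisfies $0\le S_A(X)\le X$, whence
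$$\|S_A(X)\|_F^2\le\langle X,S_A(X)\rangle.\tag{3}$$

We now prove the basic inequality. Its proof uses two known ideas. One is the positivity of the Toeplitz kernel of a contraction, from dilation theory [15]. The other is the extremal property of the Christoffel function, from the theory of orthogonal polynomials.

**Theorem 3.7.** *Let $A$ be an operator on $H$ with $\rho(A)\le1$, and let $Y$ be compact and self-adjoint. Suppose that $X=S_A(Y)\ge0$ and $Z=S_A(X)\ge0$. For an integer $N\ge2$, put*
$$m=\max_{|\lambda|=1-1/N}\|(I-\lambda A)^{-1}\|.$$
*Then, for every $k\ge1$,*
$$\|X\|_{(k)}\le2^{13}m^2\big(\|Z\|_{(k)}+N^{-3}\|Y\|_{(kN)}\big).\tag{4}$$
*Consequently,*
$$\|X\|_F\le2^{13}m^2\big(\|Z\|_F+N^{-5/2}\|Y\|_F\big).\tag{5}$$

*Proof.* We may assume that $k\le\dim H$. Let $T=A^*$. Let $E$ be the complex span of $k$ orthonormal eigenvectors of $X$ belonging to its $k$ largest eigenvalues, and let $P_E$ be the orthogonal projection onto $E$.

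*Step 1: a positive Toeplitz form.* Put $C_j=P_EXT^j|_E$ and $C_{-j}=C_j^*$ for $j\ge0$. For a polynomial $g(z)=\sum g_nz^n$ with coefficients in $E$, define
$$Q(g)=\sum_{l,n}\langle C_{n-l}g_n,g_l\rangle,\qquad Vg=\sum_nT^ng_n,\qquad Bg=\frac{g-g_0}z.$$
Since $Vg=g_0+TVBg$, we have
$$X[Vg]=X[g_0]+2\operatorname{Re}\sum_{n\ge1}\langle XT^ng_n,g_0\rangle+X[TVBg].$$
The first two terms add up to $Q(g)-Q(Bg)$. The last equals $X[VBg]-Z[VBg]$. Induction on the degree gives
$$Q(g)=X[Vg]+\sum_{j\ge1}Z[VB^jg]\ge0.\tag{6}$$
By Herglotz's theorem, $Q(g)=\int\langle d\mu(\zeta)g(\zeta),g(\zeta)\rangle$ for a positive operator-valued measure $\mu$. Its total mass $C_0$ has trace $\|X\|_{(k)}$.

*Step 2: an upper bound.* Let $\mathcal P$ be the $kN$-dimensional space of such polynomials of degree less than $N$. For $f\in\mathcal P$, put
$$W_jf=VB^j(z^Nf),\qquad0\le j<2N.$$
Thus $W_Nf=Vf$ and $W_0f=T^NVf$. For $0\le l<N$, apply (6) to $z^lf$. Since $Q(z^lf)=Q(f)$, $B^j(z^lf)=B^{j+N-l}(z^Nf)$ and $Z\ge0$, we get
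$$Q(f)\le X[T^lVf]+\sum_{j<2N}Z[W_jf].$$
Average over $l$, using $\sum_{l<N}X[T^lu]=Y[u]-Y[T^Nu]$. With $|Y|=(Y^2)^{1/2}$, this gives
$$Q(f)\le\frac1N\big(|Y|[W_0f]+|Y|[W_Nf]\big)+\sum_{j<2N}Z[W_jf]=D[Wf],$$
where
$$Wf=\big(W_0f,\ W_Nf,\ N^{-1/2}W_0f,\dots,N^{-1/2}W_{2N-1}f\big)\in H^{2N+2}$$
and $D$ is the direct sum of two copies of $N^{-1}|Y|$ and $2N$ copies of $NZ$.

The map $W$ is injective, because $W_{N+d}f$ is the leading coefficient of $f$ when $\deg f=d$. Choose a basis $p_1,\dots,p_{kN}$ of $\mathcal P$ for which the vectors $Wp_i$ are orthonormal. Ky Fan's principle yields
$$\sum_iQ(p_i)\le\|D\|_{(kN)}\le2N^{-1}\|Y\|_{(kN)}+2N^2\|Z\|_{(k)}.\tag{7}$$

*Step 3: a lower bound.* Put $r=1-1/N$, so that $r^N\ge1/4$. Put $h=\lceil N/2\rceil$ and
$$t_n=\max\{0,\ 1-|n-h+1|/h\},\qquad n\in\mathbb Z.$$
This sequence is supported in $[0,N-1]$ and has sum $h$. It is a translate of the sequence of Fourier coefficients of a Fejér kernel. Hence
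$$t_n=\int_0^{2\pi}e^{in\theta}\varphi(\theta)\,d\theta\quad\text{with}\quad\int_0^{2\pi}|\varphi|=1.$$

Fix $|\zeta|=1$ and a unit vector $v\in E$, and take $f(z)=\sum_nt_n(r\bar\zeta z)^nv\in\mathcal P$. Then $\langle f(\zeta),v\rangle\ge hr^N\ge N/8$. Moreover,
$$W_jf=(r\bar\zeta)^{j-N}\sum_{n\ge0}t_{n+j-N}(r\bar\zeta T)^nv=(r\bar\zeta)^{j-N}\int_0^{2\pi}e^{i(j-N)\theta}\varphi(\theta)\,(I-r\bar\zeta e^{i\theta}T)^{-1}v\,d\theta.$$
Thus $\|W_jf\|\le4m$ for every $j$, and $\|Wf\|^2\le64m^2$.

The coefficient vector of $f$ in the basis $(p_i)$ has norm $\|Wf\|$. By Cauchy–Schwarz,
$$(N/8)^2\le64m^2\sum_i|\langle p_i(\zeta),v\rangle|^2.$$
As $v$ was arbitrary, $\sum_ip_i(\zeta)p_i(\zeta)^*\ge2^{-12}N^2m^{-2}I_E$ for every $\zeta$. Integrating against $\mu$ and taking the trace gives
$$\sum_iQ(p_i)\ge2^{-12}N^2m^{-2}\|X\|_{(k)}.$$
Together with (7), this proves (4).

For (5), let $y_i$ be the sum of $s_j(Y)$ over $(i-1)N<j\le iN$. The sequence $(y_i)$ is nonincreasing, and $\sum y_i^2\le N\|Y\|_F^2$. By (4), the sequence $(s_i(X))$ is weakly majorized by $2^{13}m^2(s_i(Z)+N^{-3}y_i)$. Taking $\ell^2$-norms completes the proof. □

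**Theorem 3.8.** *Let $A\in\mathcal K(\alpha,K)$ and let $Y$ be symmetric with $\|Y\|_F\le1$. Suppose that $X=S_A(Y)$ is feasible and $\|S_A(X)\|_F\le\varepsilon\le1/32$.*

*(a) If $1\le\alpha<5/4$, then $\|X\|_F\le2^{17}K^2\varepsilon^{1-4\alpha/5}$.*

*(b) If $\alpha=5/4$, then $\|X\|\le cK^2(\log(1/\varepsilon))^{-1/2}$, where $c$ is absolute.*

*Proof.* In Theorem 3.7 we have $m\le KN^\alpha$. For (a), use (5) with $N=\lceil\varepsilon^{-2/5}\rceil\le2\varepsilon^{-2/5}$.

For (b), put $\bar y_N=\|Y\|_{(N)}/N$. Hardy's inequality gives $\sum_N\bar y_N^2\le4$. Comparison with the harmonic series shows that some $N$ with $2\le N\le\varepsilon^{-1/5}$ satisfies $N\bar y_N^2\le c/\log(1/\varepsilon)$. For this $N$, inequality (4) with $k=1$ gives
$$\|X\|\le2^{13}K^2\big(N^{5/2}\varepsilon+N^{1/2}\bar y_N\big).$$
Since $N^{5/2}\varepsilon\le\sqrt\varepsilon$, the assertion follows. □

Next, we construct matrices that attain these bounds. Each is a weighted shift that feeds into a long cycle. A peak in the weight makes the gap small, and the cycle provides a kernel element of $S_A$ with which we shrink the preimage. Finite weighted shifts serve a related purpose in [3].

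**Example 3.9.** Fix $\alpha>1$ and an integer $N\ge4$. Put $\beta=2\alpha-1$, $d=N^2$ and
$$a_n=(1+|n|)^\beta,\qquad b_n=\begin{cases}N^{2\alpha}/a_{n-N},&|n-N|\le N/2,\\0,&\text{otherwise,}\end{cases}\qquad w_n=a_n+b_n.$$
Give $\mathbb R^{2d}$, with coordinates $f_0,\dots,f_{2d-1}$, the norm $\|f\|_w$. Define
$$Te_n=e_{n+1}\quad(n<2d-1),\qquad Te_{2d-1}=e_d,$$
and let $A$ be the adjoint of $T$. All operators are identified with their matrices in the orthonormal basis $e_n/\sqrt{w_n}$. The characteristic polynomial of $A$ is $z^d(z^d-1)$. So $S_A$ is an $R_\#$-operator, by Lemma 2.2.

Define $X$ and $Y$ by
$$X[f]=\sum_{n\le N}f_n^2,\qquad Y[f]=\sum_{n\le N}(N+1-n)f_n^2-(N+1)\sum_{j<d}(f_j+f_{j+d})^2.$$
The map $T$ permutes the numbers $f_j+f_{j+d}$ cyclically, so the last sum is invariant. Therefore $S_A(Y)=X$ and $S_A(X)[f]=f_N^2$. In particular, $X$ is feasible. Since $w_n\ge w_0=1$ and $w_N\ge N^{2\alpha}$,
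$$\|X\|=1,\qquad\langle X,S_A(X)\rangle=w_N^{-2}\le N^{-4\alpha}.\tag{8}$$

The diagonal entries of $Y$ are $-\min(n,N+1)/w_n$. Its only other nonzero entries are $-(N+1)/\sqrt{w_jw_{j+d}}$, in positions $(j,j+d)$ and $(j+d,j)$. Hence
$$\|Y\|_F^2\le\sum_{n=1}^Nn^{2-2\beta}+(N+1)^2\sum_{n>N}n^{-2\beta}+\frac{2(N+1)^2}{d^\beta}\sum_{j\ge0}\frac1{a_j}.$$
Put $\sigma_N^2=\sum_{n=1}^Nn^{4-4\alpha}$, which is the first sum. Note that $\sigma_N^2\ge\max\{1,N^{5-4\alpha}\}$. The second term is $O(N^{5-4\alpha})$ and the third is $O(1)$. Thus
$$\|Y\|_F\le c_\alpha\sigma_N,\tag{9}$$
where $c_\alpha\ge1$ depends only on $\alpha$.

**Lemma 3.10.** *There is $K_\alpha$, independent of $N$, such that the matrix $A$ of Example 3.9 belongs to $\mathcal K(\alpha,K_\alpha)$.*

*Proof.* It suffices to estimate the resolvent of $T$. Constants depend only on $\alpha$. Let $\delta=1-|\lambda|>0$ and $\|f\|_w=1$, and extend $f$ by zero. Summing the Neumann series gives, for $0\le n<2d$,
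$$\big((I-\lambda T)^{-1}f\big)_n=(g_\lambda*f)_n+u_n,$$
where $u_n=0$ for $n<d$ and
$$u_n=\frac{\lambda^{n-d}}{1-\lambda^d}\sum_k\lambda^{2d-k}f_k\qquad(d\le n<2d).$$
Lemma 2.4, with $\Phi(t)=t^\alpha$, applies to the weight $a$. It gives $\|g_\lambda*f\|_a\le c\delta^{-\alpha}$. It remains to bound $\|g_\lambda*f\|_b$ and $\|u\|_w$.

Write $f=f'+f''$, where $f'$ is supported on $k<N/4$ and $f''$ on $k\ge N/4$. For $k\ge N/4$ we have $N^{2\alpha}/a_{k-N}\le cw_k$. Indeed, the left side is $b_k$ if $|k-N|\le N/2$, and it is at most $2^\beta N\le ca_k$ otherwise. The estimate of Lemma 2.4 for the weight $1/a$, translated by $N$, therefore gives $\|g_\lambda*f''\|_b\le c\delta^{-\alpha}$.

For $n\ge N/2$ we have $|(g_\lambda*f')_n|\le e^{-\delta N/4}\sum_k|f_k|\le ce^{-\delta N/4}$. Since $\sum b_n\le cN^{2\alpha}$,
$$\|g_\lambda*f'\|_b\le cN^\alpha e^{-\delta N/4}\le c\delta^{-\alpha}.$$

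Finally, $w_n\le cd^\beta$ for $d\le n<2d$. Summing a geometric series and using Cauchy–Schwarz, we obtain
$$\|u\|_w^2\le\frac{c\,d^\beta s}{\delta(1-|\lambda|^d)},\qquad s=\sum_{k=0}^{2d-1}\frac{|\lambda|^{2(2d-k)}}{a_k}.$$
If $\delta d\le1$, then $s\le c$ and $1-|\lambda|^d\ge\delta d/2$. So $\|u\|_w^2\le cd^{\beta-1}\delta^{-2}\le c\delta^{-2\alpha}$.

If $\delta d>1$, then $1-|\lambda|^d\ge1/2$. Splitting the sum at $k=d$ gives $s\le c(e^{-2\delta d}+d^{-\beta}\delta^{-1})$. So
$$\|u\|_w^2\le c\big(\delta^{-1}d^\beta e^{-2\delta d}+\delta^{-2}\big)\le c\delta^{-2\alpha}.\qquad\square$$

We can now state the main result for matrices.

**Theorem 3.11.** *Let $\alpha>1$ and $K\ge K_\alpha$. For $0<\varepsilon\le1/32$,*
$$\omega_{\alpha,K}(\varepsilon)\asymp\begin{cases}\varepsilon^{1-4\alpha/5},&1<\alpha<5/4,\\[2pt](\log(1/\varepsilon))^{-1/2},&\alpha=5/4,\\[2pt]1,&\alpha>5/4,\end{cases}$$
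*with constants depending only on $\alpha$ and $K$. In particular, $\mathcal K(\alpha,K)$ has the uniform $R_\#$-property if and only if $\alpha\le5/4$. The lower bounds are attained by matrices $A$ for which $S_A$ is an $R_\#$-operator.*

*Proof.* The first two upper bounds follow from (3) and Theorem 3.8. For the third, Cauchy's formula on $|\lambda|=1/2$ gives $\|A\|\le2^{\alpha+1}K$, and $\|X\|\le1+\|A\|^2$.

For the lower bounds, take $N=\lceil\varepsilon^{-2/5}\rceil\ge4$ in Example 3.9 and divide $X$ and $Y$ by $c_\alpha\sigma_N$. By (9), the new $Y$ has Frobenius norm at most one. By (8), the square root of the new gap is at most $N^{-2\alpha}/\sigma_N\le N^{-5/2}\le\varepsilon$. By Lemma 3.10,
$$\omega_{\alpha,K}(\varepsilon)\ge1/(c_\alpha\sigma_N).$$
In the three cases, $\sigma_N$ has order $N^{5/2-2\alpha}$, $\sqrt{\log N}$ and $1$, respectively. □

The failure above $5/4$ requires singular operators $S_A$. Suppose that $\rho(A)<1$, as in [14, Theorem 4.15]. Then $Y=\sum_{l\ge0}A^lX(A^T)^l$, which dominates its partial sums when $X\ge0$. Substituting $A^lX(A^T)^l=X-\sum_{j<l}A^jS_A(X)(A^T)^j$ in the first $N$ terms gives
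$$\|X\|\le\frac{\|Y\|}N+\|S_A(X)\|\sum_{j<N}\|A\|^{2j}.$$
Thus every norm-bounded class of such matrices has the uniform property.

The upper bounds carry over to the Lyapunov operator.

**Corollary 3.12.** *Let $A\in\mathbb R^{n\times n}$ satisfy (L) with $\Phi(t)=t^\alpha$, where $1\le\alpha\le5/4$, and let $Y\in S^n$ with $\|Y\|_F\le1$. Suppose that $X=L_A(Y)$ is feasible for $SDLCP(L_A,0)$ and $\|L_A(X)\|_F\le\varepsilon\le1/32$. Then the bounds of Theorem 3.8 hold with constants depending only on $\alpha$ and $K$.*

*Proof.* By Lemma 2.5, $C\in\mathcal K(\alpha,c)$ and $X=S_C(Y')$ with $\|Y'\|_F\le c$. Also $S_C(X)\ge0$ and $\|S_C(X)\|_F\le c\varepsilon$. Apply Theorem 3.8 to $X/c$. □

## 4. EXTENSIONS TO OPERATORS ON HILBERT SPACE

In infinite dimensions, the threshold governs exact solutions, and we can show that it is sharp for both operators. Let $\mathcal S_p$ be the space of compact self-adjoint operators $Y$ on $H$ with $\sum_js_j(Y)^p<\infty$. The direct analogue of $S^n$ is the Hilbert space $\mathcal S_2$.

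**Definition 4.13.** *A linear map $\mathcal L:\mathcal S_p\to\mathcal S_p$ is an $R_\#$-operator on $\mathcal S_p$ if $X=0$ is the only element of $\mathcal L(\mathcal S_p)$ with $X\ge0$, $\mathcal L(X)\ge0$ and $X\mathcal L(X)=0$.*

**Theorem 4.14.** *Let $1<p<\infty$ and let $\Phi$ be a superlinear growth function. The following statements are equivalent, where $A$ ranges over bounded operators on real Hilbert spaces.*

*(a) $\displaystyle\sum_{N\ge1}\big(N/\Phi(N)\big)^{2p}=\infty$.*

*(b) $S_A$ is an $R_\#$-operator on $\mathcal S_p$ whenever $A$ satisfies (S) for some $K$.*

*(c) $L_A$ is an $R_\#$-operator on $\mathcal S_p$ whenever $A$ satisfies (L) for some $K$.*

*Proof.* (a) ⇒ (b): Let $X=S_A(Y)$ be a solution, with $Y\in\mathcal S_p$. By Lemma 2.1, $S_A(X)=0$. Inequality (4) with $k=1$ gives
$$\frac1N\|Y\|_{(N)}\ge2^{-13}K^{-2}\|X\|\Big(\frac N{\Phi(N)}\Big)^2\qquad(N\ge2).$$
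The left side is $p$-summable, by Hardy's inequality. Hence (a) forces $X=0$.

(b) ⇒ (c): By Lemma 2.5, $L_A$ and $S_C$ have the same kernel and the same range on $\mathcal S_p$, and $C$ satisfies (S). By Lemma 2.1, they have the same solutions.

(c) ⇒ (a): Suppose that the series converges, and let $w$ be the weight of Lemma 2.4. Let $H$ consist of the real sequences with $\|f\|_w<\infty$ such that
$$\sum_nf_ne^{in\theta}=0\qquad\text{for }\pi/2\le|\theta|\le\pi.$$
By Lemma 2.4, $H$ is complete in the norm $\|\cdot\|_w$. It is nonzero, since $w$ grows polynomially and smooth functions have rapidly decreasing Fourier coefficients. Convolution with any $g$ satisfying $\|g\|_w<\infty$ acts boundedly on its complexification.

Let $T$ be the shift $(Tf)_n=f_{n-1}$ on $H$. Then $(I-\lambda T)^{-1}$ is convolution with $g_\lambda$, so $C=T^*$ satisfies (S).

Next, choose a smooth, real, even, periodic function $\chi$ that equals one for $|\theta|\le\pi/2$ and vanishes near $\pi$. Convolution with the Fourier coefficients of $\chi(\theta)/(1+e^{i\theta})$ inverts $I+T$ on $H$. Hence $A=(I-C)(I+C)^{-1}$ is bounded, and $I+A=2(I+C)^{-1}$ is invertible. The Cayley transform of $A$ is $C$, so $A$ satisfies (L), by Lemma 2.5.

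Define operators on $H$ by the forms
$$X[f]=\sum_nf_n^2,\qquad Y[f]=-\sum_nnf_n^2.$$
The operator $Y$ is the compression to $H$ of a diagonal operator with entries $-n/w_n$. Since
$$\sum_{n\in\mathbb Z}(|n|/w_n)^p\le2\sum_{N\ge1}(N/\Phi(N))^{2p}<\infty,$$
we have $Y\in\mathcal S_p$. Also $Y[f]-Y[Tf]=X[f]$ and $X[Tf]=X[f]$, which are the relations familiar from the Dirichlet shift [11]. So $0\ne X\ge0$ lies in both the range and the kernel of $S_C$ on $\mathcal S_p$. By Lemma 2.5, the same holds for $L_A$, and (c) fails. □

**Corollary 4.15.** *Let $1<p<\infty$, $\alpha>1$ and $\Phi(t)=t^\alpha$. Each of the statements (b) and (c) of Theorem 4.14 holds if and only if $\alpha\le1+1/(2p)$. On Hilbert–Schmidt operators, this condition is $\alpha\le5/4$.*

*Proof.* The series in (a) is $\sum N^{-2p(\alpha-1)}$. □

For $1+1/(2p)<\alpha<2$, the resolvent bound excludes Jordan chains on the unit circle and on the imaginary axis, respectively. The counterexamples in this range therefore do not come from the obstruction found in [14, Theorem 4.17].

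Three points are not settled here. For matrices, we have shown that the rates are sharp for the Stein operator only. We have not determined the best Hölder exponent at $\alpha=1$. At $\alpha=5/4$, we do not know whether $\|X\|$ can be replaced by $\|X\|_F$ in Theorem 3.8.
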